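# A limit to the outlier resistance of linear time series model selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In an autoregression of order $p$, one outlier enters $p+1$ residuals. The S-estimator, and model selection based on it, is therefore guaranteed to resist only a proportion of outliers of order $1/p$. Much work in robust time series analysis seeks to get around this restriction.

We show that no method can improve the exponent when the aim is a good linear forecast of the uncontaminated series. The data are a stationary Gaussian AR($p$) series in which a proportion $\varepsilon$ of the values is replaced, in a way that may depend on the whole series. We study the ratio of the fitted forecast's mean square error to the innovation variance, in the worst case over the stationary region. For S-estimation, the large sample ratio tends to one if $p\varepsilon\to0$. We prove that if $p\to\infty$ and
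$$\varepsilon\ge p^{-1}\exp\{15(\log p)^{1/2}(\log\log p)^{3/2}\}=p^{-1+o(1)},$$
the ratio exceeds every power of $p$, for every method, every sample size and any number of fitted lags. The proof places the troughs of a spectral density on a Behrend sphere. We also give an estimator whose worst-case large sample ratio is finite for every $p$ and every $\varepsilon<1/2$.

**Keywords:** Robust model selection; outlier propagation; final prediction error; Behrend's construction

**JEL classification:** C22, C52, C53

## 1. Introduction

A researcher who fits a time series model by a robust method hopes that it will describe the series as it would have been without the outliers. Preminger and Sakata (2007) measure the fit of a model by the population S-scale of its residuals, and select models by a penalized S-scale criterion (PSC). They prove that the PSC is consistent and examine its resistance to outliers by simulation. They also recall a difficulty peculiar to time series: with $p$ lags, the bound of Sakata and White (2001) on the breakdown point is the cross sectional value divided by $p+1$. The guarantee thus weakens as richer models are admitted to the comparison.

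This propagation of outliers is a central concern of the field. An affine equivariant regression estimator applied to lagged data has a breakdown point of at most $1/(2p+2)$ (see Raymaekers and Rousseeuw 2023). Proposed remedies include robust filters (Martin 1980), bounded innovation propagation (Muler, Peña and Yohai 2009) and cellwise methods (Raymaekers and Rousseeuw 2023).

Recent guarantees for autoregressions still involve the factor $1/p$. Bhatia et al. (2016) allow a proportion of order $1/(p\log T)$ in a sample of size $T$, with outlier dates independent of the series and a constant depending on its spectrum. Yang and Sandberg (2026) remove a patch after each outlier, which requires $(p+1)\varepsilon<1$. To our knowledge, it has not been determined whether such a factor is unavoidable once the researcher may use any estimator and select a model of any order.

In this paper we answer the question, up to a factor $p^{o(1)}$, for the final prediction error of Akaike (1970) and Shibata (1980). For Gaussian data this criterion is equivalent to the population S-scale. Our main result is that a proportion $p^{-1+o(1)}$ of adversarial outliers defeats every method of fitting a linear forecast, at some Gaussian AR($p$) process. In this worst-case sense, S-estimation already has the best possible exponent.

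This is not a breakdown in the usual sense, since we also show that the worst-case loss can be kept finite for all $\varepsilon<1/2$. Nor is it obtained by the familiar device of confusing two distributions (Donoho and Liu 1988). We construct a large family of autoregressions that can all be contaminated so as to look alike. Any two of them share a nearly optimal forecast, yet no forecast is tolerable for more than a small fraction of them.

The proof draws on several earlier ideas. The cost of hedging a linear forecast against a set of spectral densities is studied by Hosoya (1978) and Franke (1985). The control of aliases by a periodic set of dates comes from multicoset sampling (Venkataramani and Bresler 2000). The use of lattice points on a sphere, read as digits, is due to Behrend (1946), and Ruzsa and Szemerédi (1978) used his sets to build many mutually isolated configurations. Our additions are the link between such sets and outliers, and a lemma that isolates each point of the sphere by very few characters of a cyclic group.

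Section 2 sets out the problem. Section 3 gives the positive results, and section 4 the main result. Section 5 discusses some consequences, and section 6 concludes. The results that we quote, and all proofs, are in the appendices.

## 2. General Framework

We write $\int$ for $(2\pi)^{-1}\int_{-\pi}^{\pi}\cdot\,d\theta$, and evaluate power series at $z=e^{i\theta}$. For $p\ge1$, let $\mathcal A_p$ be the set of spectral densities $g=\sigma^2/|\phi|^2$, where $\sigma>0$ and $\phi$ is a real polynomial of degree at most $p$, with $\phi(0)=1$ and no zeros in $|z|\le1$. By the Fejér–Riesz theorem, these are exactly the reciprocals of the positive even trigonometric polynomials of degree at most $p$. The autocovariances are $\int e^{ij\theta}g$, and the innovation variance is $\sigma^2(g)=\exp\int\log g$.

**Assumption 1**

a) The series $\{X_t\}$ is stationary and Gaussian, with mean zero and spectral density $g\in\mathcal A_p$.

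b) The observed vector $(Y_1,\dots,Y_T)$ differs from $(X_1,\dots,X_T)$ at no more than $\varepsilon T$ dates, where $0<\varepsilon<1/2$.

We call $Y$ an *$\varepsilon$-contamination* of $X$. As in the definition of the finite sample breakdown point, the dates and values of the outliers may depend on the whole series.

A *filter* is a power series $a(z)=1-\sum_{j\ge1}a_jz^j$ with real, square summable coefficients. It represents the forecast $\sum_j a_jX_{t-j}$. With $B$ the lag operator, put
$$V(a,g)=E\{a(B)X_t\}^2=\int|a|^2g,\qquad Q(a,g)=\frac{V(a,g)}{\sigma^2(g)}\ge1. \tag{1}$$

A *fitting rule* is a measurable, possibly randomized, map from $(Y_1,\dots,Y_T)$ to a filter $\hat a_T$. It may use $p$ and $\varepsilon$. The definition covers every way of selecting and estimating an AR or invertible ARMA model, of any order, and every average of the resulting forecasts. The number $V(\hat a_T,g)$ is the error of the fitted forecast on an independent, uncontaminated realization.

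Let $R(p,\varepsilon)$ be the infimum of the numbers $q$ for which some sequence of fitting rules satisfies
$$P\{Q(\hat a_T,g)>q\}\to0\quad\text{as }T\to\infty, \tag{2}$$
for every $g\in\mathcal A_p$ and every sequence of $\varepsilon$-contaminations. Thus $R(p,\varepsilon)$ is the least loss of fit that can be guaranteed with unlimited data.

To define the S-estimator we need a loss function.

**Assumption 2**

The function $\rho$ is even and continuous, with $\rho(0)=0$ and $\sup\rho=1$. On $[0,\infty)$ it is nondecreasing, and strictly increasing wherever $\rho<1$. The constant $M$ lies in $(0,1/2]$.

For a filter of degree at most $p$, the sample S-scale is
$$S_T(a)=\inf\Big\{s>0:\frac1{T-p}\sum_{t=p+1}^T\rho\big(a(B)Y_t/s\big)<M\Big\}.$$
Let $\psi(u)=E\rho(u\zeta)$, with $\zeta$ standard normal. On $[0,\infty)$ this function increases strictly and continuously from 0 to 1. The population S-scale of $a(B)X_t$ is $V(a,g)^{1/2}/\psi^{-1}(M)$. Hence $Q^{1/2}$ is the ratio of the population S-scale of the fitted model to that of the best one.

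## 3. The attainable resistance to outliers

The PSC rule minimizes $T\log S_T(a)+c_{k,T}$ over the orders $k\le p$ and the filters $a$ of degree at most $k$. Minimization to within a constant is enough. Its guarantee follows from the maximum bias argument of Martin, Yohai and Zamar (1989), and we record it as a benchmark.

**Proposition 1:**

*Suppose that assumptions 1 and 2 hold, that the nonrandom penalties $c_{k,T}$ are $o(T)$, and that $\eta=(p+1)\varepsilon<M$. Then the PSC rule satisfies (2) for every*
$$q>\{\psi^{-1}(M+\eta)/\psi^{-1}(M-\eta)\}^2 .$$

The bound does not involve $g$, and it tends to one as $p\varepsilon\to0$. It gives nothing once $(p+1)\varepsilon\ge1/2$.

We now describe a rule that goes further, by lengthening the fitted filter so as to hedge against the unknown pattern of outliers. Put
$$\eta_0=\frac{4\varepsilon}{1+2\varepsilon},\qquad n=\Big\lceil\frac{p+1}{1-\eta_0}\Big\rceil,\qquad s=\lfloor\eta_0n\rfloor ,$$
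so that $p+s\le n-1$. The *hedged rule* has three steps.

1. Choose a filter $\hat\phi$ of degree at most $p$, and a series $\tilde Y$ that differs from $Y$ at no more than $\varepsilon T$ dates, to minimize $\sum_{t>p}\{\hat\phi(B)\tilde Y_t\}^2$ to within one. This joint estimation of coefficients and outliers is in the spirit of Chang, Tiao and Chen (1988).
2. For each set $S\subset\{0,\dots,n-1\}$ of size $s$, choose a real polynomial $c_S$ of degree at most $s$, with $\int|c_S|^2=1$, such that the coefficients of $\hat\phi c_S$ vanish on $S$. This is a homogeneous system of $s$ linear equations in $s+1$ unknowns.
3. Let $c$ be the outer function with $|c|=\min_S|c_S|$ on the unit circle, and set $\hat a_T=\hat\phi c/c(0)$.

**Proposition 2:**

*Suppose that assumption 1 holds with $\varepsilon\le\varepsilon_0<1/2$. There is a constant $C$, depending only on $\varepsilon_0$, such that the hedged rule satisfies (2) with*
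$$\log q=C\{1+p^2\varepsilon^2\log(1/\varepsilon)\}.$$
*In particular, $R(p,\varepsilon)$ is finite for all $p$ and all $\varepsilon<1/2$.*

The hedged rule requires a combinatorial search and is not offered as an algorithm. It shows that the breakdown point alone cannot reveal the cost of a long lag. The question is how large the finite number $R(p,\varepsilon)$ must be.

## 4. A limit that applies to every fitting rule

We first explain the mechanism. Divide the frequency circle into $N$ equal cells. Let a spectral density $f$ have a deep trough in each cell of a set $E$. For $x\in E$, let $g_x$ be obtained by partly filling the troughs at $\pm x$. A series with density $g_x$ is the sum of a series with density $f$ and a narrow band component $Z_t$.

Subtracting $Z_t$ would change every observation. We instead subtract $b_tZ_t$, where $b_t$ is periodic, has mean one, and vanishes at nearly all dates. This removes $Z_t$ but creates copies of it at other frequencies. The copies are negligible unless they fall in another trough.

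Suppose that for every $x$ we can choose $b_t$ so that the copies miss all the other troughs. Then the data do not reveal which trough was filled. A filter that is good for $f$ has a very large gain in most troughs, and so it is very bad for most $g_x$. Lowering the gain in one trough costs little, but the logarithmic costs add up over $E$. We therefore need $E$ to be large and $b_t$ to be sparse at the same time. Appendix C shows that both are possible.

**Proposition 3:**

*There is an absolute constant $p_0$ with the following property. Let $p\ge p_0$, and let $A$ be an integer such that*
$$10(\log p\,\log\log p)^{1/2}\le\log A\le\tfrac14\log p .$$
*Put $r=\lceil\log_2(8\log p/\log A)\rceil$, and suppose that $A^{2r}/p\le\varepsilon<1/2$. Then there is a finite set $\mathcal G\subset\mathcal A_p$ such that:*

*(i) For every $T$ and every fitting rule, there are $g\in\mathcal G$ and an $\varepsilon$-contamination of the Gaussian series with density $g$ for which*
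$$P\{Q(\hat a_T,g)>\exp(A^{1/4})\}\ge1-A^{-1/5}.$$
*Consequently $R(p,\varepsilon)\ge\exp(A^{1/4})$.*

*(ii) If $T\le e^A$, the outliers in (i) can be confined to a nonrandom periodic set of dates, which depends on $g$.*

*(iii) The autoregressive polynomials of the members of $\mathcal G$ have no zeros in $|z|\le1+p^{-2}$. There is an $f\in\mathcal A_p$ such that $g\ge f$ and $\int\log(g/f)\le p^{-1/3}$ for all $g\in\mathcal G$.*

The rule in (i) may be designed with full knowledge of $\mathcal G$. Combining propositions 1–3 locates the critical proportion of outliers.

**Proposition 4:**

*Let $p\to\infty$, with $0<\varepsilon_p<1/2$.*

*(i) If $p\varepsilon_p\to0$, then $R(p,\varepsilon_p)\to1$.*

*(ii) If $p\varepsilon_p\ge\exp\{15(\log p)^{1/2}(\log\log p)^{3/2}\}$, then $R(p,\varepsilon_p)$ grows faster than every power of $p$.*

*(iii) There is an absolute constant $C$ such that, for each $\gamma\in(0,1)$ and all large $p$,*
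$$p^{\gamma/\{200\log(2/\gamma)\}}\le\log R(p,p^{\gamma-1})\le Cp^{2\gamma}\log p .$$

Thus, for $\varepsilon=p^{-\alpha}$, the fit can be made asymptotically perfect if $\alpha>1$, while it is worse than the optimum by the exponential of a power of $p$ if $0<\alpha<1$.

## 5. Some Applications

Our first application concerns model selection. By proposition 3(iii), all members of $\mathcal G$ have the same innovation variance up to a factor $1+o(1)$. A researcher who knows $\mathcal G$ therefore knows a correct lag order and the best attainable scale. Even so, no choice of scale measure, penalty or cross validation scheme yields a linear model that comes near that scale throughout $\mathcal G$. The same holds for linear models estimated by robust filtering or cellwise methods.

The difficulty cannot be seen in pairwise comparisons within $\mathcal G$. Take $g,g'\in\mathcal G$, and let $a$ be the optimal filter for $g+g'$. Since $g+g'\le2gg'/f$,
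$$V(a,g)+V(a,g')=\exp\int\log(g+g')\le2\sigma^2(f)\exp(2p^{-1/3}).$$
Each term on the left is at least $\sigma^2(f)$. Hence $Q(a,g)$ and $Q(a,g')$ are both $1+o(1)$.

Our second application concerns the Kullback–Leibler divergence, which underlies the information criteria. For stationary Gaussian series its rate per observation is
$$D(g,\hat g)=\tfrac12\int\{g/\hat g-\log(g/\hat g)-1\}.$$

**Proposition 5:**

*Under the conditions of proposition 3, let $\hat g_T$ be any estimator, parametric or not, whose values are spectral densities with integrable logarithm. For every $T$, there are $g\in\mathcal G$ and an $\varepsilon$-contamination for which $P\{D(g,\hat g_T)>\frac12A^{1/4}\}\ge1-A^{-1/5}$.*

## 6. Conclusion

We have determined the exponent of the proportion of adversarial outliers that can be tolerated in fitting a linear forecast, uniformly over the Gaussian autoregressions of order $p$. It is the exponent that S-estimation attains.

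The result has limits. It is asymptotic in $p$, and our $p_0$ is very large. It uses spectral densities with deep troughs and outlier values that depend on the series, so better guarantees may hold under restrictions on either. It concerns linear forecasts. Some such restriction is needed, because a nonlinear function of a long uncontaminated past can estimate the model afresh.

Finally, we have not decided whether the factor $p^{o(1)}$ can be removed. In our proof it comes from Behrend's construction, and the exact threshold may be a question in additive combinatorics.

## Appendix A (Results used in the proofs)

**a) Szegő's inequality and outer functions** (Grenander and Szegő 1958). Let $w\ge0$ be even, with $w$ and $\log w$ integrable. Every filter $a$ satisfies $\int|a|^2w\ge\exp\int\log w$. There is a power series $c$ with real square summable coefficients, the outer function, such that $|c|^2=w$ a.e. and $c(0)=\exp\frac12\int\log w$.

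**b) Uniform law of large numbers** (Ranga Rao 1962). For a stationary ergodic sequence in $\mathbb R^n$ with an absolutely continuous marginal law, the empirical measure converges to that law uniformly over the convex Borel sets, almost surely.

**c) Marton's inequality** (Marton 1986; Boucheron, Lugosi and Massart 2013, chapter 8). Let $\mu$ be a product of $m$ probability measures on Euclidean spaces, and let $\mu'$ be a probability measure on the product space. There is a coupling of $\mu'$ and $\mu$ under which the expected number of differing factors is at most $\{m\,\mathrm{KL}(\mu'\|\mu)/2\}^{1/2}$.

**d) Gaussian divergence.** Let $\mu'=N(0,\Sigma')$ and $\mu=N(0,\Sigma)$ have dimension at most $T$. If the eigenvalues $l_j$ of $\Sigma^{-1}\Sigma'$ are within $\delta\le1/2$ of one, then
$$\mathrm{KL}(\mu'\|\mu)=\tfrac12\sum_j(l_j-1-\log l_j)\le T\delta^2/2 .$$

## Appendix B

### Proof of Proposition 1

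We have $\rho(u)=\int_0^1 1\{\rho(u)>y\}\,dy$, and each set $\{\rho\le y\}$ is an interval. By A(b), the average of $\rho(a(B)X_t/s)$ therefore converges almost surely to $\psi(V(a,g)^{1/2}/s)$, uniformly over $s>0$ and the filters of degree at most $p$. Contamination changes at most $\eta T$ of the residuals.

Fix $\eta'\in(\eta,M)$. It follows that, for all large $T$, all contaminations and all such $a$,
$$\frac{V(a,g)^{1/2}}{\psi^{-1}(M+\eta')}\le S_T(a)\le\frac{V(a,g)^{1/2}}{\psi^{-1}(M-\eta')}.$$
The penalties are $o(T)$, so $S_T(\hat a_T)\le(1+o(1))S_T(\phi)$. Since $V(\phi,g)=\sigma^2(g)$, the result follows on letting $\eta'\downarrow\eta$. ∎

### Proof of Proposition 2

Put $\kappa=(1-2\varepsilon)/8$, $\nu=\binom ns$ and $\sigma^2=\sigma^2(g)$. The statements below hold almost surely for all large $T$, simultaneously for all contaminations. The pair $(\phi,X)$ is admissible in step 1, so
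$$\sum_{t>p}\{\hat\phi(B)\tilde Y_t\}^2\le2T\sigma^2. \tag{B.1}$$

Consider the windows $\{t-n+1,\dots,t\}$ with $n\le t\le T$. The series $X$ and $\tilde Y$ differ at no more than $2\varepsilon T$ dates, and each date lies in at most $n$ windows. Hence at most $2\varepsilon T/\eta_0=(1-4\kappa)T$ windows contain more than $s$ discrepancies. By (B.1), at most $\kappa T$ windows violate
$$\sum_{j=0}^s\{\hat\phi(B)\tilde Y_{t-j}\}^2\le w^2,\qquad w^2=2(s+1)\sigma^2/\kappa .$$

At least $2\kappa T$ windows remain. Some set $S$ of size $s$ contains the lags of all the discrepancies in at least $2\kappa T/\nu$ of them. In those windows, by the choice of $c_S$ and the Cauchy–Schwarz inequality,
$$|(\hat\phi c_S)(B)X_t|=|c_S(B)\hat\phi(B)\tilde Y_t|\le w .$$
By A(b), a centered normal variable with variance $v=\int|\hat\phi c_S|^2g$ then lies in $[-w,w]$ with probability at least $\kappa/\nu$. That probability is at most $w/\sqrt v$. Since $|c|\le|c_S|$, we obtain
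$$Q(\hat a_T,g)\le\frac{v}{\sigma^2c(0)^2}\le\frac{2(s+1)\nu^2}{\kappa^3c(0)^2}. \tag{B.2}$$

If $s=0$, then $c=1$ and $\nu=1$, and we are done. Otherwise, on the unit circle write $|c_S|=m_S\prod_{j=1}^s|1-\zeta_jz|$ with $|\zeta_j|\le1$. The normalization of $c_S$ gives $m_S\ge2^{-s}$.

For $|\zeta|\le1$ we have $\int|1-\zeta z|^{-1/2}\le\sqrt2$. Indeed, the integral is largest at $|\zeta|=1$ by subharmonicity, and $|1-e^{i\theta}|\ge2|\theta|/\pi$. Hölder's inequality now gives $\int|c_S|^{-1/(2s)}\le2$, and Jensen's inequality gives
$$\int\log\max_S|c_S|^{-1/(2s)}\le\log(2\nu).$$
Thus $c$ is well defined, and $c(0)^{-2}\le(2\nu)^{4s}$.

Since $\log\nu\le s\log(en/s)$, (B.2) yields $\log Q\le C+Cs^2\log(en/s)$. The last expression increases with $s\le n$. The result follows from $s\le\eta_0n$, $2\varepsilon\le\eta_0\le4\varepsilon$ and $n\le Cp$. ∎

### Proof of Proposition 3

Throughout, $p$ is larger than a suitable absolute constant.

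**Step 1: parameters.** Put $\lambda=\log p$ and
$$d=\Big\lceil\frac{8\lambda}{\log A}\Big\rceil,\qquad L=\Big\lfloor\Big(\frac p{36A}\Big)^{1/d}\Big\rfloor,\qquad N=L^d,\qquad\tau=e^{-A}.$$
Then $r\ge5$, $\tau\le p^{-20}$, $d\le9\lambda/\log A$ and $8d\le\lambda$. Also $L\le A^{1/8}$ and $L+1>p^{1/(2d)}\ge A^{1/18}$, so that $L\ge64d^2$. In particular $L^d\ge(L+1)^d/2$, which gives
$$p/(72A)\le N\le p/(36A). \tag{B.3}$$

Let $E\subset\mathbb Z_N$ be the set given by the lemma in appendix C. We have $N^{2^{-r}}\le A^{1/8}$ by the choice of $r$, and
$$d\log(8d)\le9\lambda\log\lambda/\log A\le\tfrac18\log A$$
by the lower bound on $A$. Together with $L^2\le A^{1/4}$, these give
$$|E|\ge NA^{-1/2}. \tag{B.4}$$
Finally, $36L\le A^{1/4}$ and $r\ge5$ imply
$$\frac{(36AL)^r}{N}+\frac2{p^2}\le\frac{72A^{1+5r/4}+1}{p}\le\varepsilon. \tag{B.5}$$

**Step 2: the spectral densities.** For an integer $k\ge1$, let
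$$F_k(\theta)=\frac{\sin(3k\theta/2)}{3k\sin(\theta/2)},\qquad W_k=F_k^{12A}.$$
Then $W_k$ is an even trigonometric polynomial of degree less than $18Ak$, with $0\le W_k\le1=W_k(0)$. We have $|F_k|\le1/3$ for $\pi/k\le|\theta|\le\pi$. For $|\theta|\le1/(4k)$ we have $F_k\ge1-(3/8)^2/6\ge e^{-1/24}$. Hence
$$W_k\le\tau^{12}\ \text{ for }\ \frac\pi k\le|\theta|\le\pi,\qquad W_k\ge\tau^{1/2}\ \text{ for }\ |\theta|\le\frac1{4k}. \tag{B.6}$$

For $y\in\mathbb Z_N$, let $\theta_y=2\pi y/N$. The cells $I_y=\theta_y+[-\pi/N,\pi/N)$ partition the circle. Put $u_y(\theta)=\tau^{-2}W_N(\theta-\theta_y)$, and for $x\in E$ define
$$P=1+\sum_{y\in E}(u_y+\tau u_y^2),\qquad P_x=P-\tau u_x^2-\tau u_{-x}^2,\qquad f=\frac1P,\qquad g_x=\frac1{P_x}.$$
Since $E=-E$ and $x\ne-x$, both $P$ and $P_x$ are even and at least one. Their degrees are below $36AN\le p$, so $f,g_x\in\mathcal A_p$. Let $\mathcal G$ consist of the $g_x$, one for each of the $|E|/2$ pairs $\pm x$.

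Outside $I_y$ we have $u_y\le\tau^{10}$. It follows that
$$f\ge1/2\ \text{ outside }\bigcup_{y\in E}I_y,\qquad f\ge\tau^3/2\ \text{ everywhere}. \tag{B.7}$$
Let $h_x=g_x-f=\tau(u_x^2+u_{-x}^2)/(PP_x)$. Since $P\ge P_x\ge1+u_x+u_{-x}$,
$$0\le h_x\le\tau\ \text{ everywhere},\qquad h_x\le2\tau^{21}\ \text{ outside }I_x\cup I_{-x}. \tag{B.8}$$
Thus $g_x/f=1+h_x/f$ is at most $3\tau^{-2}$ on these two cells, and at most $1+4\tau^{18}$ elsewhere. By (B.3) and $A\le p^{1/4}$,
$$0\le\int\log(g_x/f)\le5A/N\le p^{-1/3}. \tag{B.9}$$

Within distance $1/(4N)$ of $\theta_x$, (B.6) gives $u_x\ge\tau^{-3/2}$. There we also have $P_x\le2+u_x\le2u_x$ and $P\ge\tau u_x^2$. By symmetry,
$$g_x/f\ge\tfrac12\tau^{-1/2}\ge e^{A/3}\quad\text{within distance }1/(4N)\text{ of }\pm\theta_x. \tag{B.10}$$

We next continue these functions to the strip $|\operatorname{Im}\theta|\le p^{-2}$. Each nonconstant term of $P$ is a translate of $(\omega F_N)^m$, with $1\le\omega\le2$ and an even $m\le24A$. The function $F_N$ is an average of exponentials with frequencies at most $3N/2$ in absolute value. Hence moving vertically from the real line within the strip changes $\omega F_N$ by at most $\delta=6Np^{-2}$. By (B.3), $m\delta\le4/p$. For real $v$,
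$$(|v|+\delta)^m-|v|^m\le\max(1,v^m)\{(1+\delta)^m-1\}\le(8/p)\max(1,v^m).$$
Summing over at most $2N$ terms, we find that $P$ changes by at most $(8/p)(2N+P)\le P/2$. The same argument applies to $P_x$.

Neither function therefore vanishes in the strip. Together with (B.9), this proves (iii). Moreover $|f|\le2$ in the strip, so the autocovariances of $f$ satisfy
$$|\gamma_j|\le2\exp(-|j|/p^2). \tag{B.11}$$

**Step 3: the periodic outliers.** Fix $x\in E$, and let $\xi_0,\dots,\xi_{r-1}$ be as in the lemma. Define
$$\beta(j)=\prod_{l=0}^{r-1}W_L(2\pi\xi_lj/N),\qquad b_t=\sum_{j\in\mathbb Z_N}\beta(j)e^{i\theta_j(t+t_0)} .$$
The function $\beta$ is even, with $0\le\beta\le1=\beta(0)$, so $b_t$ is real. By the lemma, (B.6) and $E=-E$,
$$\beta(j)\le\tau^{12}\quad\text{for every nonzero }j\in(E-x)\cup(E+x). \tag{B.12}$$

Expanding each factor $W_L$ shows that $b_t=0$ unless $t+t_0\equiv\sum_lk_l\xi_l \pmod N$ for some integers $|k_l|<18AL$. This leaves at most $(36AL)^r$ residues. By averaging over $t_0\in\mathbb Z_N$, we can choose $t_0$ so that
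$$\#\{1\le t\le T:b_t\ne0\}\le T(36AL)^r/N. \tag{B.13}$$

We claim that
$$\beta(j)^2h_x(\theta-\theta_j)\le2\tau f(\theta)\quad\text{for all }\theta\text{ and all }j\ne0. \tag{B.14}$$
If $\theta$ lies in no cell of $E$, this follows from (B.7) and (B.8). Suppose instead that $\theta\in I_y$ with $y\in E$, so that $\theta-\theta_j\in I_{y-j}$. If $y-j=\pm x$, then (B.12) applies. Otherwise the second bound in (B.8) applies. In both cases the left side is at most $\tau^4\le2\tau f(\theta)$, which proves the claim.

Let $X^0$ and $Z$ be independent centered stationary Gaussian series with densities $f$ and $h_x$. Then $X=X^0+Z$ has density $g_x$. Put
$$Y'_t=X_t-b_tZ_t=X^0_t-U_t,\qquad U_t=\sum_{j\ne0}\beta(j)e^{i\theta_j(t+t_0)}Z_t .$$
For $w\in\mathbb R^T$, let $\hat w(\theta)=\sum_tw_te^{it\theta}$. By Minkowski's inequality and (B.14),
$$\Big\|\sum_tw_tU_t\Big\|_{L^2}\le\sum_{j\ne0}\Big\{\beta(j)^2\int|\hat w(\theta)|^2h_x(\theta-\theta_j)\Big\}^{1/2}\le N\Big\{2\tau\int|\hat w|^2f\Big\}^{1/2}.$$
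Let $\Gamma$ be the covariance matrix of $(X^0_1,\dots,X^0_T)$. The vector $Y'$ is centered Gaussian, and $U$ is independent of $X^0$. Therefore
$$\Gamma\preceq\operatorname{var}(Y')\preceq(1+2N^2\tau)\Gamma. \tag{B.15}$$

**Step 4: a common law for the data.** We show that there are an $\varepsilon$-contamination $Y$ of $X$ and a vector $Y^\circ\sim N(0,\Gamma)$ such that
$$P(Y\ne Y^\circ)\le1/p. \tag{B.16}$$
The law of $Y^\circ$ does not depend on $x$.

If $T\le e^A$, take $Y=Y'$, which is an $\varepsilon$-contamination by (B.5) and (B.13). By A(d), its divergence from $N(0,\Gamma)$ is at most $2TN^4\tau^2\le p^{-16}$. Then A(c) with $m=1$ gives (B.16). Here the outliers lie in a nonrandom periodic set, as (ii) requires.

If $T>e^A$, divide time into periods of length $p^6$, and set aside the last $p^4$ dates of each period. This sets aside at most $T/p^2$ dates of the sample. The remaining set $K$ consists of at most $2T/p^6$ blocks, each of length at most $p^6$.

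Let $\Gamma_K$ be the restriction of $\Gamma$ to $K$, and let $\Gamma_0$ be its block diagonal part. By (B.7), $\Gamma_0\succeq(\tau^3/2)I$. By (B.11), the operator norm of $\Gamma_K-\Gamma_0$ is at most
$$2\sum_{j>p^4}|\gamma_j|\le4p^2e^{-p^2}\le\tau^4/2 .$$
With (B.15), this shows that both $\Gamma_K$ and $\operatorname{var}(Y'_K)$ lie between $(1-p^{-18})\Gamma_0$ and $(1+p^{-18})\Gamma_0$.

The law $N(0,\Gamma_0)$ is a product over the blocks. By A(c) and A(d), each of $N(0,\Gamma_K)$ and the law of $Y'_K$ can be coupled with it so that the expected number of differing dates is at most
$$p^6\Big\{\frac{2T}{p^6}\cdot\frac{Tp^{-36}}4\Big\}^{1/2}\le Tp^{-15}.$$
Join the two couplings, and extend them to the other variables by conditional distributions. We obtain $Y^\circ\sim N(0,\Gamma)$ on the same space as $(X,Y')$.

By Markov's inequality, with probability at least $1-2p^{-13}$ the vectors $Y^\circ$ and $Y'$ differ at no more than $T/p^2$ dates of $K$. On that event, $Y^\circ$ differs from $X$ at no more than $\varepsilon T$ dates, by (B.5) and (B.13). Put $Y=Y^\circ$ on that event and $Y=X$ otherwise. This proves (B.16).

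**Step 5: a filter serves few members of $\mathcal G$.** For a filter $a$, let
$$J=\{g\in\mathcal G:Q(a,g)\le\exp(A^{1/4})\},$$
and suppose that $J$ is nonempty. The sum $\sum_{g\in J}g$ is at least $f$ everywhere. By (B.10), it is at least $e^{A/3}f$ on $2|J|$ disjoint intervals, each of normalized measure $1/(4\pi N)$. By A(a) and (B.9),
$$\sigma^2(f)\exp\Big(\frac{|J|A}{6\pi N}\Big)\le\sum_{g\in J}V(a,g)\le|J|\,\sigma^2(f)\exp(A^{1/4}+1).$$
Since $1+\log|J|\le1+\log p\le A^{1/4}$, it follows that $|J|\le40NA^{-3/4}$. By (B.4), $|J|\le80A^{-1/4}|\mathcal G|$.

Apply this to the filter that the rule produces from an $N(0,\Gamma)$ sample, and average over $\mathcal G$. Some $g\in\mathcal G$ belongs to $J$ with probability at most $80A^{-1/4}$. For this $g$ and the contamination of step 4,
$$P\{Q(\hat a_T,g)\le\exp(A^{1/4})\}\le80A^{-1/4}+1/p\le A^{-1/5}.$$
Since $\mathcal G$ is finite, for any sequence of rules one $g$ has this property for infinitely many $T$. Hence $R(p,\varepsilon)\ge\exp(A^{1/4})$. This proves (i) and (ii). ∎

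### Proof of Proposition 4

i) This follows from proposition 1.

ii) Take $A=\lceil\exp\{10(\lambda\log\lambda)^{1/2}\}\rceil$ in proposition 3, where $\lambda=\log p$. For large $p$ we have $r\le\frac12\log_2\lambda$, so that $2r\log A\le15\lambda^{1/2}(\log\lambda)^{3/2}$. Moreover $A^{1/4}/\log p\to\infty$.

iii) The upper bound follows from proposition 2 with $\varepsilon_0=1/4$. For the lower bound, put $y=\log(2/\gamma)$, $\alpha=\gamma/(50y)$ and $A=\lceil p^\alpha\rceil$. Then
$$r\le\log_2(16/\alpha)=\log_2(400ye^y)\le(2y+\log400)/\log2\le16y,$$
because $y\ge\log2$. Hence $2r\alpha\le0.64\gamma$, and $A^{2r}\le p^\gamma$ for large $p$. Proposition 3 gives $\log R\ge p^{\alpha/4}$. ∎

### Proof of Proposition 5

Write $\hat\sigma^2=\exp\int\log\hat g_T$. If $1/\hat g_T$ is not integrable, then $D=\infty$, and we set $\hat a_T=1$. Otherwise, A(a) gives a filter with $|\hat a_T|^2=\hat\sigma^2/\hat g_T$, and
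$$2D(g,\hat g_T)=\frac{V(\hat a_T,g)}{\hat\sigma^2}-1+\log\frac{\hat\sigma^2}{\sigma^2(g)}\ge\log Q(\hat a_T,g).$$
Now apply proposition 3(i) to this fitting rule. ∎

## Appendix C (the set of troughs)

Let $\|u\|$ denote the distance from $u$ to the nearest integer, and $|\cdot|$ the Euclidean norm of a vector.

**Lemma:**

*Let $d,r\ge1$ and $L\ge64d^2$ be integers, and let $N=L^d$. There is a set $E=-E\subset\mathbb Z_N$, with $x\ne-x$ for all $x\in E$ and*
$$|E|\ge N^{1-2^{-r}}(8d)^{-d}L^{-2},$$
*that has the following property. For each $x\in E$ there are integers $\xi_0,\dots,\xi_{r-1}$ such that*
$$\max_l\|\xi_l(x-y)/N\|\ge1/L\quad\text{for all }y\in E\setminus\{x\}.$$

The exponent $2^{-r}$ is essential for our purpose. In appendix B, the number $A$ must exceed $N/|E|$, and the number of outliers per period grows like $A^r$. The construction succeeds because $r2^{-r}\to0$.

**Proof.** Put $h=L^{-2^{-r}}$ and $H=\lfloor hL/(8d)\rfloor$. Then $H\ge1$, since $hL\ge L^{1/2}$. The cube $[-H,H]^d$ contains at least $\frac12\{hL/(8d)\}^d$ nonzero lattice points. Their squared lengths take at most $dH^2\le L^2/2$ values. Hence some sphere centered at the origin meets them in a symmetric set $\Sigma$ with at least $\{hL/(8d)\}^dL^{-2}$ elements. Let
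$$\iota(v)=\sum_{k=1}^dv_kL^{k-1}\bmod N,\qquad E=\iota(\Sigma).$$

Every real linear form on the digits is close to a character. Given $\alpha\in\mathbb R^d$, define the integer $\xi$ by
$$\xi/N=\sum_{k=1}^d\lfloor L\{\alpha_k\}\rfloor L^{-k},$$
where $\{\cdot\}$ is the fractional part. The numbers $\{L^{k-1}\xi/N\}$ and $\{\alpha_k\}$ have the same first digit in base $L$, so they differ by less than $1/L$. Thus, for every $\Delta\in\mathbb Z^d$,
$$\xi\,\iota(\Delta)/N\equiv\alpha\cdot\Delta+e(\Delta)\pmod1,\qquad|e(\Delta)|\le\sqrt d\,|\Delta|/L. \tag{C.1}$$

Put $D_l=Lh^{2^l}/(4\sqrt d)$ for $l=0,\dots,r$. These numbers decrease and satisfy
$$D_0\ge2\sqrt d\,H,\qquad D_{l+1}=4\sqrt d\,D_l^2/L,\qquad D_r<1 .$$
For $v\in\Sigma$, let $\xi_l$ be the integer that corresponds to $\alpha=v/D_l^2$.

Take $w\in\Sigma\setminus\{v\}$, and put $\Delta=v-w$. Since $1\le|\Delta|\le D_0$, there is an $l<r$ with $D_{l+1}<|\Delta|\le D_l$. Since $|v|=|w|$, we have $v\cdot\Delta=|\Delta|^2/2$. For this $l$, the main term in (C.1) is therefore $\mu=|\Delta|^2/(2D_l^2)$, and
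$$\frac12\ge\mu\ge\frac{|\Delta|D_{l+1}}{2D_l^2}=\frac{2\sqrt d\,|\Delta|}{L}.$$
The error in (C.1) is at most $\mu/2$. Hence $\xi_l\,\iota(\Delta)/N$ is congruent to a number in $[\mu/2,3\mu/2]\subset[1/L,3/4]$, which is the required separation.

The separation also shows that $\iota$ is injective on $\Sigma$. Therefore $E$ has the stated size, and $x\ne-x$ for all $x\in E$. ∎

## References

Akaike H. (1970). Statistical predictor identification. Annals of the Institute of Statistical Mathematics, 22, 203-217.

Behrend F.A. (1946). On sets of integers which contain no three terms in arithmetical progression. Proceedings of the National Academy of Sciences, 32, 331-332.

Bhatia K., Jain P., Kamalaruban P. and Kar P. (2016). Efficient and consistent robust time series analysis. arXiv:1607.00146.

Boucheron S., Lugosi G. and Massart P. (2013). Concentration inequalities. Oxford, Oxford University Press.

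Chang I., Tiao G.C. and Chen C. (1988). Estimation of time series parameters in the presence of outliers. Technometrics, 30, 193-204.

Donoho D.L. and Liu R.C. (1988). The "automatic" robustness of minimum distance functionals. Annals of Statistics, 16, 552-586.

Franke J. (1985). Minimax-robust prediction of discrete time series. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete, 68, 337-364.

Grenander U. and Szegő G. (1958). Toeplitz forms and their applications. Berkeley, University of California Press.

Hosoya Y. (1978). Robust linear extrapolations of second-order stationary processes. Annals of Probability, 6, 574-584.

Martin R.D. (1980). Robust estimation of autoregressive models. In Directions in Time Series, D.R. Brillinger and G.C. Tiao (eds.), Hayward, Institute of Mathematical Statistics, 228-262.

Martin R.D., Yohai V.J. and Zamar R.H. (1989). Min-max bias robust regression. Annals of Statistics, 17, 1608-1630.

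Marton K. (1986). A simple proof of the blowing-up lemma. IEEE Transactions on Information Theory, 32, 445-446.

Muler N., Peña D. and Yohai V.J. (2009). Robust estimation for ARMA models. Annals of Statistics, 37, 816-840.

Preminger A. and Sakata S. (2007). A model selection method for S-estimation. Econometrics Journal, 10, 294-319.

Ranga Rao R. (1962). Relations between weak and uniform convergence of measures with applications. Annals of Mathematical Statistics, 33, 659-680.

Raymaekers J. and Rousseeuw P.J. (2023). Challenges of cellwise outliers. arXiv:2302.02156.

Ruzsa I.Z. and Szemerédi E. (1978). Triple systems with no six points carrying three triangles. Colloquia Mathematica Societatis János Bolyai, 18, 939-945.

Sakata S. and White H. (2001). S-estimation of nonlinear regression models with dependent and heterogeneous observations. Journal of Econometrics, 103, 5-72.

Shibata R. (1980). Asymptotically efficient selection of the order of the model for estimating parameters of a linear process. Annals of Statistics, 8, 147-164.

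Venkataramani R. and Bresler Y. (2000). Perfect reconstruction formulas and bounds on aliasing error in sub-Nyquist nonuniform sampling of multiband signals. IEEE Transactions on Information Theory, 46, 2173-2183.

Yang Y. and Sandberg R. (2026). Subsample-based estimation under dynamic contamination. arXiv:2604.17676.
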